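# A Short Key Cannot Protect Long Training: Tight Key Bounds for Exact Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimization-based decentralized federated learning (FL), nodes exchange a few secret real numbers at initialization and communicate in public afterwards. We determine how many secret numbers are needed to compute privately the exact model produced by $T$ iterations of centralized FL. Our bounds cover all piecewise analytic protocols, with no limit on interaction, randomness, local computation or public communication. They apply to logistic regression, softmax regression and hidden-layer training of two-layer sigmoid networks. Split the nodes into any three passive coalitions. With $u$ parameters and $m$ samples, a key of fewer than $u(T-25m^2)$ numbers lets one coalition reconstruct the entire dataset, up to an orthogonal map and a countable ambiguity. For long training, a finite mutual information loss requires a key proportional to the total number of activations evaluated, and a key of that order makes the loss arbitrarily small. The cost of privacy thus grows with the computation although the input is fixed. On a star topology, no key length suffices.

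## I. Introduction

Whether decentralized FL (DFL) is more private than centralized FL (CFL) is disputed. Pasquini et al. [2] found no advantage for consensus-based protocols. Yu et al. [1] argued for an advantage of protocols based on subspace perturbation [3], which use secure channels only once, to exchange real-valued masks. An adversary then sees gradient differences and sums instead of individual gradients. For logistic regression, they observed that this still exposes the samples.

It is not clear whether this failure belongs to one optimizer or to the idea of a short initialization. Could a better protocol protect any number of iterations with a key of fixed length? Counting does not exclude it, because all iterations reuse the same data and the secret does not grow. For least squares such a protocol exists. We prove that for the standard nonlinear models none exists, if the training result must be exact.

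### A. Paper contribution

- *Reconstruction from short keys.* Unless a protocol spends asymptotically one model's worth of key per iteration, some coalition recovers the Gram matrix of all samples (Theorem 1(a)).
- *The optimal key length.* With $m$ samples and $h$ activations per sample, revealing almost nothing but the model costs $\Theta(hmT)$ secret numbers for large $T$ (Theorem 1(b) and Proposition 1). To our knowledge, this is the first lower bound for secure computation that grows with the length of the computation at fixed input size, without assuming a gate-by-gate protocol.
- *A separation of topologies.* Every exact protocol on a star has infinite privacy loss for large $T$, whereas on a complete graph the loss can be arbitrarily small (Corollary 1).

### B. Outline and Notation

Sections II and III give the model and the metrics. Section IV describes a private protocol, and Section V states the lower bounds. Section VI treats examples and related work. Proofs are in the appendices.

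We write $A_k$ or $A_{t,k}$ for row $k$ of a matrix $A$ or $A_t$ when no confusion arises, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $Zf$ for the derivative of $f$ along a vector field $Z$. Analytic means real analytic.

## II. Preliminaries

### A. Centralized FL

The nodes together hold $m\ge v$ samples, the columns $x_k$ of $X\in\mathbb R^{v\times m}$. The model is $W\in\mathbb R^{v\times h}$. Put $D=vm$, $u=vh$ and $G=X^\top X$. Sample $k$ has loss $\ell_k(x_k^\top W)$, where the public function $\ell_k$ includes the label. With step size $\mu>0$, CFL computes

$$P_t=X^\top W_t,\qquad W_{t+1}=W_t-\mu X\Phi_t,\qquad 0\le t<T,\tag{1}$$

where row $k$ of $\Phi_t$ is $\nabla\ell_k(P_{t,k})$. We assume the following.

- **(A1)** $W_0$ is public and its columns are linearly independent over $\mathbb Q$. A random initialization with a density satisfies this almost surely.
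- **(A2)** $\nabla\ell_k(p)$ is a rational function of $e^{p_1},\dots,e^{p_h}$ with positive denominators.
- **(A3)** For each $k$, the functions $1$, $\partial_j\ell_k$ and $\partial_j\partial_{j'}\ell_k$ ($j\le j'$) are linearly independent over $\mathbb R$.

### B. Decentralized FL

Each node has its own samples and finitely many private real coins. The data $X$ and the coins $r$ are independent and have densities. We call $\xi=(X,r)$ an *execution*. Nodes send real scalars, either publicly or secretly to a neighbor. A designated node outputs $w$. The protocol is *exact* if $w=W_T$ almost surely.

Some regularity is necessary, since otherwise one real number could encode any number of others. As in the smooth communication model of Abelson [4], we restrict the message functions. Almost every execution must have a neighborhood on which:

1. the protocol follows a fixed finite schedule of messages;
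2. each message, and the output, is an analytic function of its node's samples, coins, earlier secret messages and all earlier public messages.

This allows arithmetic, comparisons, rounding, nondegenerate analytic minimization and arbitrary analytic subroutines.

### C. Threat models

Fix a partition of the nodes into coalitions $\mathcal V_1,\mathcal V_2,\mathcal V_3$, which may be empty. The adversary passively corrupts one coalition and eavesdrops on all public messages. Any protocol that tolerates $\lceil n/3\rceil$ corrupt nodes out of $n$ must withstand this adversary for a balanced partition.

Coalition $i$ holds $m_i$ samples, denoted $X^{(i)}$, and its view is $\mathcal O_i$. The *key length* $K$ is the number of secret scalars sent. Let $K_1\le K$ count those that enter or leave $\mathcal V_1$. Our lower bounds allow secret messages at any time. Our protocol sends them only at initialization.

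## III. Privacy evaluation

Following the ideal-world comparison in [5], we measure the loss beyond what the coalition's data and the model imply:

$$L_i=I\big(X;\mathcal O_i\mid X^{(i)},W_T\big).$$

We say that coalition $i$ *reconstructs the data* on an execution if $G$ is an analytic function of $\mathcal O_i$ on a neighborhood of that execution. Countably many such neighborhoods cover all these executions. Hence a fixed countable list of decoders contains one that returns $G$ exactly, and a finite list does so outside an event of arbitrarily small probability.

The matrix $G$ determines $X$ up to an orthogonal map. If the coalition holds $v$ linearly independent samples, it obtains $X$ itself.

## IV. DFL using a long initialization

Suppose the graph is complete and the coalitions are nonempty. Choose a server $i$ in each $\mathcal V_i$. A value $a$ is *shared* if servers 2 and 3 hold $a_2,a_3$ with $a=a_2+a_3$. They *open* it by secretly exchanging their shares.

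A *mask* is a fresh uniform variable on an interval $[-\sigma,\sigma]$, drawn by server 1. Server 1 *deals* $a$ by secretly sending a mask $N$ to server 2 and $a-N$ to server 3.

**Algorithm 1.** Each node secretly sends its samples to its server. Server 1 deals its samples. A value known to server 2 or 3 is shared by taking the other share to be zero. The servers evaluate (1) on shared values, with linear operations done locally.

1. *Product $ab$* [6]. Deal masks $N,N'$ and the product $NN'$. Open $a-N$ and $b-N'$. Then $ab$ is a known affine function of the three dealt values.
2. *Product with $X$ or $X^\top$.* Use step 1 for matrices, masking and opening $X$ only once [7].
3. *Exponential.* Multiply $e^{a_2}$ by $e^{a_3}$, as in [8].
4. *Reciprocal of $a>0$* [9]. Deal $e^N$, compute and open $ae^N$, and divide the shares of $e^N$ by it.

Finally, open and publish $W_T$. Every secret message above is actually sent in public: it is mapped into $(0,1)$ by the sigmoid and added modulo 1 to a uniform pad exchanged at initialization.

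These components are standard, and real masks are also analyzed in [10]. We need them only to show that our lower bound is tight.

**Proposition 1.** *Let $X$ be bounded and let the loss be one of those in Sections VI-A and VI-B. For every $\varepsilon>0$, the mask widths can be chosen so that Algorithm 1 is exact, has $K=O(hmT+D)$, and satisfies $L_1,L_2,L_3\le\varepsilon$. The implied constant is absolute.*

*Proof.* See Appendix A. ∎

## V. Privacy analysis

### A. A bound for a single execution

Let $\pi$ be the public transcript. Let the vector $y$ collect $X$, the secret messages between different coalitions, and $w$. Its subvector $y_i$ consists of $X^{(i)}$, the messages that $\mathcal V_i$ sends or receives, and $w$ if the output node lies in $\mathcal V_i$. Messages inside a coalition can be recomputed, so locally $\mathcal O_i=(y_i,r_i,\pi)$, where $r_i$ denotes the coalition's coins.

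Call an execution *regular* if it has a neighborhood as in Section II-B on which $w=W_T$ and the maps

$$\pi,\quad (y,\pi),\quad (y_i,\pi),\quad \mathcal O_i,\quad (\mathcal O_i,X),\quad (\mathcal O_i,G)$$

have constant rank. A nonzero analytic function on a ball vanishes on a null set, so almost every execution of an exact protocol is regular.

Near a regular execution, the values of $y$ that occur with the same $\pi$ form an analytic manifold $M$. Let $\mathbb M$ be the field of meromorphic germs on $M$ at that point. Let $\mathbb M_i$ be the subfield of functions of $y_i$, and let $\mathcal D_i$ be the vector fields that annihilate $y_i$. These are the directions invisible to coalition $i$. By the constant rank theorem, $\mathbb M_i$ is the field of constants of $\mathcal D_i$.

The next result holds for any output $W_T$ computed from $X$ by arithmetic operations and gates $e_a=\exp(p_a)$, $a\in\mathcal A$. Let $s_a$ be the derivative of the output at $\epsilon=0$ when gate $a$ is replaced by $\exp(p_a+\epsilon)$.

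**Proposition 2.** *At a regular execution, let $Z\in\mathcal D_3$ be analytic, and put*

$$R=\dim\operatorname{span}_{\mathbb M_2}\{Zp_a:a\in\mathcal A\},\qquad \kappa=\dim_{\mathbb M_1}\Big\{\nu\in\mathbb M_1^{\mathcal A}:\sum_a\nu_as_a=0\Big\}.$$

*Then $K_1\ge R-\kappa-D-u$.*

*Proof.* See Appendix B. ∎

The protocol need not evaluate the gates or follow the program. Only its output is constrained.

### B. Privacy loss of DFL

For (1), $\kappa$ stays bounded and $R$ grows linearly in $T$, as long as no coalition reconstructs the data. This gives the main result.

**Theorem 1 (Key bounds of DFL).** *Assume (A1)–(A3). The following hold for every exact protocol, every graph and every partition.*

*(a) On almost every execution with*

$$K_1<u\,(T-25m^2),$$

*one of the three coalitions reconstructs the data.*

*(b) If $m-m_i\ge v+h$ and $L_i<\infty$ for $i=1,2,3$, then almost surely*

$$K\ge h\Big(\frac{2m}{3}-h\Big)T-25um^2 .$$

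*Proof.* See Appendix C. ∎

**Remark 1.** If $m\ge3h$ and $T\ge150vm$, the bound in (b) is at least $hmT/6$. In the setting of Proposition 1 the optimal key length is therefore $\Theta(hmT)$. The order is the same whether the loss must be tiny or merely finite.

**Remark 2.** The initialization in [1] uses $2|\mathcal E|u$ scalars on a graph with edge set $\mathcal E$. By (a), every exact protocol with this budget allows reconstruction once $T>2|\mathcal E|+25m^2$. Locally constant messages can be absorbed into the schedule, so any finite number of additional secret bits leaves this conclusion unchanged.

**Remark 3.** The theorem concerns the exact iterate $W_T$ over the reals. It does not cover approximate outputs, finite alphabets, or methods such as that of [1] whose target is a limit. The decoders are not claimed to be efficient, and the additive term is not optimized.

### C. Privacy gap between CFL and DFL

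**Corollary 1.** *Let $T>25m^2$, and suppose every secret message is sent or received by one central node. For every exact protocol, whatever its key length, some coalition reconstructs the data on almost every execution. If $m-m_i\ge v+h$ for all $i$, then $\max_iL_i=\infty$.*

*Proof.* See Appendix D. ∎

Under the hypotheses of Proposition 1, the same task and adversary admit $\max_iL_i\le\varepsilon$ on a complete graph. Decentralization thus has an unbounded advantage over all centralized protocols, and Theorem 1 gives its price. Keys shared between clients count here as decentralized links.

## VI. Logistic regression and neural networks

### A. Logistic regression

With $h+1$ classes and label $c_k$, take $\ell_k(p)=\log(1+\sum_{j=1}^he^{p_j})-p_{c_k}$, where $p_0=0$. The class probabilities $q_1,\dots,q_h$ range over an open set. The first derivatives equal $q_j$ up to constants, and the second derivatives are $\mathbf 1_{j=j'}q_j-q_jq_{j'}$. Hence (A2) and (A3) hold. This also covers training the last layer of a deep network on frozen features that have a density.

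### B. Neural networks

Consider $h$ sigmoid units $q_j=1/(1+e^{-p_j})$ with fixed nonzero output weights $a_j$, and $\ell_k=\frac12(\sum_ja_jq_j-c_k)^2$. All derivatives are polynomials in $q$, so (A2) holds.

Among the functions in (A3), the monomial $q_j^4$ occurs only in $\partial_j^2\ell_k$, with coefficient $3a_j^2$. For $j\ne j'$, the monomial $q_j^2q_{j'}^2$ occurs only in $\partial_j\partial_{j'}\ell_k$. Among the remaining functions, $q_j^3$ occurs only in $\partial_j\ell_k$. This proves (A3).

Proposition 2 also applies to sigmoid networks of any depth, but we have not evaluated $R$ and $\kappa$ for them.

### C. Least squares

For $\ell_k(p)=\frac12(p-c_k)^2$, the iterates depend only on $\sum_kx_kx_k^\top$ and $\sum_kc_kx_k$. One masked summation therefore serves every $T$, and for large $m$ these sums do not determine $G$. Some nonlinearity assumption is thus necessary in Theorem 1.

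### D. Related work

The analyses in [1], [3], [11] concern specific masking schemes, whose masks hide the affine terms of the local costs. The bounds in [5] describe what an exact aggregate must reveal, rather than the key needed to hide the rest.

In secure computation, Damgård et al. [12] proved that communication must grow with circuit size for gate-by-gate protocols. The bounds for unrestricted protocols in [13], [14] are linear in the input length when the number of parties is fixed. Applebaum et al. [15] proved lower bounds in an algebraic model where parties use a field as a black box. Theorem 1 allows arbitrary interaction and analytic local computation, and its bound tends to infinity at fixed input size. It has no consequence for the Boolean problem.

That some functions cannot be computed with perfect privacy by two parties, or across a cut vertex, is classical [16], [17]. For exact training, Corollary 1 strengthens this to full reconstruction.

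Our proof uses theorems of Ax [18] and Rosenlicht [19], and their method of differentiating Kähler forms. Its splicing step is an infinitesimal rectangle argument. Alternating sums along zigzag paths are a classical test for sums of functions of fewer variables [20].

## VII. Conclusions

For exact training of the nonlinear models considered here, a secure initialization must grow linearly with the number of iterations. A shorter one allows reconstruction of the whole dataset, and a constant number of secret scalars per activation gives almost ideal privacy. It remains open whether a linear bound holds when only one node of a large network is corrupt.

## Appendix A: Proof of Proposition 1

Every step is an identity, so the protocol is exact. Collecting, sharing and masking $X$ costs $O(D)$ scalars. Each iteration needs two matrix products, costing $O((m+v)h)$, and $O(mh)$ scalar operations. Since $v\le m$, we get $K=O(hmT+D)$.

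Put $S_i=(X^{(i)},W_T)$. The pads held by a coalition, and the ciphertexts whose pads it lacks, are uniform and jointly independent of the data and the masks. Thus $\mathcal O_1$ is a function of $S_1$ and of variables independent of $X$, which gives $L_1=0$.

For $i=2,3$, let $U$ list the dealt shares that server $i$ receives and the opened values other than $W_T$. In step 4, record the logarithm of the opened value. The other server's share in an opening is the opened value minus one's own share. Hence $\mathcal O_i$ is a function of $S_i$, $U$ and independent variables. As $S_i$ is a function of $X$,

$$L_i\le I(X;U\mid S_i)\le I(X;U).$$

Each entry of $U$ has the form $g_j\pm N_j$. The masks $N_j$ are distinct, and $g_j$ is a continuous function of $X$ and of masks drawn before $N_j$. So $|g_j|\le c_j$, where $c_j$ depends only on the bound on $X$ and on the earlier widths.

Let $N_j$ have half-width $\sigma_j$. Given $X$ and all other masks, the map $(N_j)\mapsto U$ is triangular with diagonal $\pm1$. The differential entropy of $U$ given $X$ is therefore at least $\sum_j\log2\sigma_j$. Its unconditional entropy is at most $\sum_j\log2(\sigma_j+c_j)$. Thus $I(X;U)\le\sum_jc_j/\sigma_j$. Choosing the widths successively makes this at most $\varepsilon$ for both servers. ∎

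## Appendix B: Proof of Proposition 2

For fields $\mathbb F\subset\mathbb E$ of characteristic zero, let $\Omega_{\mathbb E/\mathbb F}$ be the space of Kähler differentials. It is spanned over $\mathbb E$ by symbols $\delta f$, subject only to the sum and product rules and $\delta\mathbb F=0$. We reserve $d$ for the ordinary differential.

**Rosenlicht's theorem** [19, Prop. 4]. *If $c_j\in\mathbb F$, $U_j\in\mathbb E^\times$, $H\in\mathbb E$ and $\sum_jc_j\,\delta U_j/U_j=\delta H$ in $\Omega_{\mathbb E/\mathbb F}$, then $H$ is algebraic over $\mathbb F$.*

The cited statement takes the $c_j$ independent over $\mathbb Q$. The form above follows by writing them as integer combinations of independent elements.

### Step 1: Splicing executions

Let $V_i$ be the image of $M$ under $y\mapsto y_i$. It is a manifold. We claim that, at every point,

$$\dot y\text{ is tangent to }M\iff \dot y_i\text{ is tangent to }V_i\text{ for }i=1,2,3.\tag{2}$$

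The forward direction is clear. Conversely, for each $i$ choose a variation $\dot\xi^{(i)}$ of the execution that gives $\pi$ derivative zero and gives $y_i$ derivative $\dot y_i$. Let $\dot\xi$ agree with $\dot\xi^{(i)}$ on the samples and coins of $\mathcal V_i$, for each $i$.

By induction along the schedule, a message sent by $\mathcal V_i$ has the same derivative under $\dot\xi$ as under $\dot\xi^{(i)}$. Indeed, its arguments do: the derivative of a message between two coalitions is prescribed by the same entry of $\dot y$ for both, and is zero if the message is public. The same holds for $w$. Thus $\dot\xi$ fixes $\pi$ to first order and induces $\dot y$, proving (2).

### Step 2: Forms belonging to a coalition

Let $\mathcal C\subset\Omega_{\mathbb M/\mathbb R}$ be the kernel of the $\mathbb M$-linear map $\delta f\mapsto df$. Let $\mathcal C_i^0$ consist of the forms $\sum_jg_j\delta f_j\in\mathcal C$ with $f_j,g_j\in\mathbb M_i$. Let $\mathcal C_i$ be its $\mathbb M$-span.

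A vector field $Y$ acts on forms by

$$\mathcal L_Y(g\,\delta f)=(Yg)\,\delta f+g\,\delta(Yf).$$

The map $\delta f\mapsto df$ turns this into the ordinary Lie derivative, so $\mathcal C$ is preserved. For $\omega=\sum_jg_j\delta f_j\in\mathcal C$,

$$\mathcal L_{fY}\omega=f\mathcal L_Y\omega+\Big(\sum_jg_jYf_j\Big)\delta f=f\mathcal L_Y\omega .$$

In a chart where $y_i$ is a coordinate projection, the coordinate vector fields preserve $\mathbb M_i$, and hence $\mathcal C_i^0$. It follows that $\mathcal C_i$ is preserved by *every* vector field. Moreover, $\mathcal D_i$ annihilates $\mathcal C_i^0$.

**Lemma 1.** *Let $\mathcal N=\mathcal C_2\cap\mathcal C_3$. For each $i=2,3$, the set $\mathcal N\cap\mathcal C_i^0$ spans $\mathcal N$. If $\omega\in\mathcal C_2+\mathcal C_3$ is annihilated by all $\mathcal L_Y$, then $\omega\in\mathcal C_2^0+\mathcal C_3^0+\mathcal N$.*

*Proof.* The space $\mathcal N$ is preserved by all $\mathcal L_Y$. Choose forms $\gamma_j\in\mathcal C_i^0$ that give a basis of $\mathcal C_i/\mathcal N$. Each $\alpha\in\mathcal C_i$ is uniquely a finite sum $\sum_jc_j\gamma_j+\Pi\alpha$, with $\Pi\alpha\in\mathcal N$.

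Suppose $\mathcal L_Y\alpha\in\mathcal N$ for all $Y\in\mathcal D_i$. Then $Yc_j=0$, so $c_j\in\mathbb M_i$ and $\alpha-\Pi\alpha\in\mathcal C_i^0$.

This applies to every $\alpha\in\mathcal C_i^0$. Hence $\Pi\mathcal C_i^0$, which spans $\mathcal N$, lies in $\mathcal C_i^0$. It also applies to both terms of $\omega=\alpha_2+\alpha_3$ with $\alpha_i\in\mathcal C_i$, because $\mathcal L_Y\alpha_2=-\mathcal L_Y\alpha_3\in\mathcal N$. ∎

### Step 3: Removing the first coalition

Put $\theta_a=\delta e_a/e_a-\delta p_a$. Then $\mathcal L_Y\theta_a=\delta(Ye_a/e_a-Yp_a)=0$ for all $Y$. Write $\theta_\lambda=\sum_a\lambda_a\theta_a$ and $p_\lambda=\sum_a\lambda_ap_a$.

At an arithmetic gate, $\delta$ obeys the usual rules. At an exponential gate, $\delta e_a=e_a(\delta p_a+\theta_a)$. Following the program therefore gives, entrywise,

$$\delta w=\sum_{l,k}\frac{\partial W_T}{\partial X_{lk}}\,\delta X_{lk}+\sum_as_a\theta_a.\tag{3}$$

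Choose local defining equations $\psi(y_i)=0$ for each $V_i$, with independent gradients. Each equation gives a form $\langle\nabla\psi,\delta y_i\rangle\in\mathcal C_i^0$. Let $\mathcal B$ be the $\mathbb M$-span of the $c=\operatorname{codim}V_1$ forms obtained for $i=1$.

Every entry of $W_T(X)-w$ vanishes on $M$. By (2), its gradient in $y$ is an $\mathbb M$-linear combination of the gradients of the equations $\psi$. Together with (3), this shows that every entry of $\sum_as_a\theta_a$ lies in $\mathcal B+\mathcal C_2+\mathcal C_3$.

Define subspaces of $\mathbb M^{\mathcal A}$ by

$$\Lambda=\{\lambda:\theta_\lambda\in\mathcal C_2+\mathcal C_3\},\qquad \Lambda^+=\{\lambda:\theta_\lambda\in\mathcal B+\mathcal C_2+\mathcal C_3\}.$$

Since $\mathcal L_Y\theta_\lambda=\theta_{Y\lambda}$, all vector fields preserve $\Lambda$, and $\mathcal D_1$ preserves $\Lambda^+$. A derivation that preserves a subspace annihilates its reduced echelon basis, since the derivatives vanish in all pivot positions. Thus $\Lambda$ has a real basis, and $\Lambda^+$ has a basis with entries in $\mathbb M_1$.

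The annihilator of $\Lambda^+$ then also has a basis with entries in $\mathbb M_1$. Each of its members $\nu$ satisfies $\sum_a\nu_as_a=0$. Hence $\operatorname{codim}\Lambda^+\le\kappa$, and

$$\operatorname{codim}\Lambda\le\kappa+c.\tag{4}$$

### Step 4: Alternating between the other two coalitions

Take centered coordinates $(\zeta,b)$ on $M$ such that $\zeta$ is a coordinate system for $V_2$. Let $\varphi_\tau$ be the flow of $Z$. For any $J\ge1$ and small parameters $(\zeta,b_1,\dots,b_J,\tau_1,\dots,\tau_J)$, define points of $M$ by

$$A_1=(\zeta,b_1),\qquad B_j=\varphi_{\tau_j}(A_j),\qquad A_{j+1}=(\zeta(B_j),b_{j+1}).$$

At $\tau=0$ we have $A_j=B_j=(\zeta,b_j)$, so all these maps are submersions. Their pullbacks embed $\mathbb M$ in the field $\mathbb E$ of meromorphic germs in the parameters. By construction,

$$A_j^*=B_j^*\ \text{ on }\mathbb M_3,\qquad B_j^*=A_{j+1}^*\ \text{ on }\mathbb M_2.\tag{5}$$

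Let $\mathbb F$ be generated by $A_1^*\mathbb M$ and $B_J^*\mathbb M$, and pull all forms back to $\Omega_{\mathbb E/\mathbb F}$. There, $A_1^*$ and $B_J^*$ annihilate every form. By (5) and the first part of Lemma 1, the maps $B_1^*,A_2^*,B_2^*,\dots$ successively annihilate $\mathcal N$.

Let $\lambda\in\Lambda$ be real. By Lemma 1, $\theta_\lambda\in\mathcal C_2^0+\mathcal C_3^0+\mathcal N$. Apply $\sum_j(B_j^*-A_j^*)$. The $\mathcal N$ part vanishes, the $\mathcal C_3^0$ part cancels term by term, and the $\mathcal C_2^0$ part telescopes to the endpoints. We obtain $\sum_a\lambda_a\,\delta U_a/U_a=\delta H_\lambda$, where

$$U_a=\prod_j\frac{e_a(B_j)}{e_a(A_j)},\qquad H_\lambda=\sum_j\big(p_\lambda(B_j)-p_\lambda(A_j)\big).$$

By Rosenlicht's theorem, $H_\lambda$ is algebraic over $\mathbb F$. Differentiating its minimal polynomial shows that $dH_\lambda$ lies in the $\mathbb E$-span of the differentials of the coordinates of $A_1$ and $B_J$.

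### Step 5: Counting

Consider gradients with respect to $\tau$. Those of $A_1$ vanish. By (5), so do those of the entries of $y(B_J)$ that are messages between coalitions 2 and 3. There remain $K_1+D+u$ entries. They include all of $y_1$, which satisfies $c$ independent equations. Their gradients therefore span a space of dimension at most

$$\varrho=K_1+D+u-c.$$

Take $J=\varrho+1$ and any real $\lambda^1,\dots,\lambda^J\in\Lambda$. By Step 4, $\det(\partial H_{\lambda^l}/\partial\tau_j)$ vanishes identically. Setting $\tau=0$ gives

$$\det\big[(Zp_{\lambda^l})(\zeta,b_j)\big]_{l,j}\equiv0.$$

If analytic germs $f_1,\dots,f_J$ are independent over $\mathbb M_2$, then $\det[f_l(\zeta,b_j)]\not\equiv0$. To see this, use induction to fix $b_1,\dots,b_{J-1}$ so that a cofactor of the last column is a nonzero function of $\zeta$, and expand along that column.

Consequently, the functions $Zp_\lambda$ with real $\lambda\in\Lambda$ span at most $\varrho$ dimensions over $\mathbb M_2$. By (4),

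$$R\le\varrho+\kappa+c=K_1+D+u+\kappa.\qquad∎$$

## Appendix C: Proof of Theorem 1

**Ax's theorem** [18, Thm. 3]. *Let $\mathcal D$ be a set of derivations of a field of characteristic zero, with common field of constants $\mathbb K$. Suppose $e_j\ne0$ and $Ye_j=e_jYp_j$ for $Y\in\mathcal D$ and $j\le q$. If $p_1,\dots,p_q$ are linearly independent over $\mathbb Q$ modulo $\mathbb K$, then*

$$\operatorname{trdeg}_{\mathbb K}\mathbb K(p_1,\dots,p_q,e_1,\dots,e_q)\ge q+\operatorname{rank}(Yp_j)_{Y,j}.$$

The gates of (1) are the entries of $E_t=\exp(P_t)$, taken entrywise, so $|\mathcal A|=hmT$. A coefficient vector $\lambda$ has blocks $\lambda_t$ of size $m\times h$, and $p_\lambda=\sum_t\langle\lambda_t,P_t\rangle$. The *top* of $\lambda\ne0$ is the largest $t$ with $\lambda_t\ne0$.

We work first on either $\mathbb R^D$ or $M$. Given a vector field $Z$, let $\mathbb F_0$ be a field of meromorphic functions containing $\mathbb R$ and the entries of $X$ and $ZX$. Put $\mathbb F_t=\mathbb F_0(E_0,\dots,E_{t-1})$. By (A2) and

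$$P_t=P_{t-1}-\mu G\Phi_{t-1},\tag{6}$$

the entries of $P_t$ and $ZP_t$ lie in $\mathbb F_t$.

Call iteration $t$ *free* if the entries of $E_t$ are algebraically independent over $\mathbb F_t$. Different samples use different rows of $E_t$. Also, real rational functions that are linearly independent remain so over any extension of the coefficient field. So (A3) implies:

**(F)** If $t$ is free, then $1$ and the distinct first and second derivatives of all the $\ell_k$ at $P_{t,k}$ are jointly linearly independent over $\mathbb F_t$.

**Lemma 2.** *Suppose $X$ has rank $v$, no entry of $G$ is identically zero, and $ZG\ne0$. Let $t-1,t-2,t-3$ be free. If $B\in\mathbb F_0^{m\times h}$ and $\langle B,ZP_t\rangle\in\mathbb F_{t-1}$, then $XB=0$.*

*Proof.* Differentiating (6) gives

$$\sum_k\Big[\big\langle((ZG)B)_k,\nabla\ell_k\big\rangle+(GB)_k\,\nabla^2\ell_k\,(ZP_{t-1})_k^\top\Big]\in\mathbb F_{t-1},$$

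with the derivatives of $\ell_k$ taken at $P_{t-1,k}$. The symmetrized outer product of two nonzero vectors is nonzero. So (F) yields

$$(ZG)B=0,\qquad\text{and for each }k,\quad (GB)_k=0\ \text{ or }\ (ZP_{t-1})_k=0.\tag{7}$$

Suppose $XB\ne0$. Then $GB\ne0$, so some entry of $ZP_{t-1}$ vanishes. Apply (7) one iteration earlier, with $B$ the matrix unit selecting that entry. Now every row of $GB$ is nonzero, so $ZP_{t-2}=0$. Apply (7) one iteration earlier again, with every matrix unit. This gives $ZG=0$, a contradiction. ∎

**Lemma 3.** *Let $Q\subset\mathbb Q^{\mathcal A}$ be a subspace whose nonzero members have more than $3D$ different tops. On $\mathbb R^D$, every entry of $dG$ is a combination of the $dp_\lambda$, $\lambda\in Q$, with coefficients that are quotients of analytic functions.*

*Proof.* Take $\mathbb F_0=\mathbb R(X)$. We first show by induction that every iteration is free. Suppose those before $t$ are free, and let $\lambda$ be rational with top $\tau\le t$.

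If $\tau=0$, then $p_\lambda$ is nonconstant by (A1). If $\tau>0$, then $p_\lambda+\mu\langle G\lambda_\tau,\Phi_{\tau-1}\rangle\in\mathbb F_{\tau-1}$ by (6). Since $G\lambda_\tau\ne0$, (F) again shows that $p_\lambda$ is nonconstant.

Let $\rho$ be the Jacobian rank of $(P_0,\dots,P_t)$. By Ax's theorem, these functions and their exponentials have transcendence degree at least $(t+1)mh+\rho$. Adjoining $X$ raises the Jacobian rank by $D-\rho$, and so raises the transcendence degree by at least as much. The resulting field is $\mathbb F_{t+1}$, which has $D+(t+1)mh$ generators. They are therefore algebraically independent, and $t$ is free.

Now suppose the conclusion fails. Choose $\lambda^0,\dots,\lambda^D\in Q$ with tops satisfying $t_j\ge t_{j-1}+3$. For $j\ge1$, the Jacobian of $p_{\lambda^0},\dots,p_{\lambda^{j-1}}$ has entries in $\mathbb F_{t_{j-1}}$. Hence some vector field $Z$ with coefficients in that field annihilates these functions and has $ZG\ne0$.

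Apply Lemma 2 with $\mathbb F_{t_{j-1}}$ as the base field. Iterations from $t_{j-1}$ on remain free, and $X\lambda^j_{t_j}\ne0$. So $Zp_{\lambda^j}\ne0$, and $dp_{\lambda^j}$ is independent of its predecessors. Since $dp_{\lambda^0}\ne0$, we obtain $D+1$ independent differentials on $\mathbb R^D$, which is impossible. ∎

Call $X$ *generic* if:

- it has rank $v$ and $G$ has no zero entry;
- each update $W_t\mapsto W_{t+1}$ has an invertible derivative at $W_t$;
- the denominators in Lemma 3, fixed once for each $Q$, do not vanish at $X$.

The derivative of each update is analytic in $X$ and equals the identity at $X=0$. There are countably many $Q$. Hence almost every $X$ is generic.

Fix a regular execution with generic $X$ on which no coalition reconstructs the data. If $dG$ vanished on $\ker d\mathcal O_i$, the constant rank theorem would make $G$ a local analytic function of $\mathcal O_i$. So it does not vanish there. A vector in $\ker d\mathcal O_i$ induces a tangent vector to $M$ that annihilates $y_i$. Thus each $\mathcal D_i$ contains an analytic field that does not annihilate $G$. Fix such a field $Z\in\mathcal D_3$.

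**Lemma 4.** *On $M$, take $\mathbb F_0=\mathbb M_i(X,ZX)$, for any $i$. At most $5D$ iterations are not free.*

*Proof.* Let $Q=\{\lambda\in\mathbb Q^{\mathcal A}:p_\lambda\in\mathbb M_i\}$. It has at most $3D$ tops, since otherwise Lemma 3 and genericity would imply that $\mathcal D_i$ annihilates $G$.

Let $\rho_t$ be the dimension of the space of blocks $\lambda_t$ of those members of $Q$ that vanish after block $t$. Then $\sum_t\rho_t=\dim Q$. Put $\eta_t=mh-\operatorname{trdeg}(\mathbb F_{t+1}/\mathbb F_t)$.

For integer $\lambda\in Q$, the monomial $\prod_ae_a^{\lambda_a}=\exp(p_\lambda)$ lies in $\mathbb M_i$. So $\rho_t$ multiplicatively independent monomials in the entries of $E_t$ have values in $\mathbb F_t$. This gives $\eta_t\ge\rho_t$.

Apply Ax's theorem to $\mathcal D_i$ and a maximal subset of the $p_a$ that is independent over $\mathbb Q$ modulo $\mathbb M_i$. It gives $\operatorname{trdeg}(\mathbb F_T/\mathbb M_i)\ge hmT-\dim Q$. Since $\operatorname{trdeg}(\mathbb F_0/\mathbb M_i)\le2D$,

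$$\sum_t(\eta_t-\rho_t)\le2D.$$

An iteration that is not free has $\rho_t>0$ or $\eta_t-\rho_t>0$. There are at most $3D$ of the first kind and $2D$ of the second. ∎

### Bounding $\kappa$

Use Lemma 4 with $i=1$. For $\nu\in\mathbb M_1^{\mathcal A}$ we have $\sum_a\nu_as_a=\Delta_T$, where $\Delta_0=0$ and

$$\Delta_{t+1}=\Delta_t-\mu\sum_kx_k\big(x_k^\top\Delta_t+\nu_{t,k}\big)\nabla^2\ell_k(P_{t,k}).$$

The entries of $\Delta_t$ lie in $\mathbb F_t$. Suppose $\Delta_T=0$ and $\nu$ has top $t$. The later updates have invertible derivatives, so $\Delta_{t+1}=0$.

If $t$ were free, (F) would give $\Delta_t=0$ and $x_k^\top\Delta_t+\nu_{t,k}=0$ for all $k$. Then $\nu_t=0$, a contradiction. So these relations have at most $5D$ different tops, and

$$\kappa\le5Dmh.\tag{8}$$

### Bounding $R$

Use Lemma 4 with $i=2$. Let $\beta$ be the dimension of the $\mathbb M_2$-span of the vectors $x_k\in\mathbb M^v$. Let $d_i$ be the rank of $dX$ on $\ker d\mathcal O_i$.

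Since $X$ has rank $v$, we have $\beta\ge v$. Along $\mathcal D_2$, the derivatives of $\beta$ columns determine those of all columns, so $d_2\le v\beta$. Thus

$$\max(v,d_2/v)\le\beta\le m.$$

At least $T-3-15D$ iterations $t$ are immediately preceded by three free ones. For each of them, consider the $\mathbb M_2$-linear map $B\mapsto\langle B,ZP_t\rangle$ modulo $\mathbb F_{t-1}$. By Lemma 2, its rank is at least that of $B\mapsto XB$, which is $h\beta$. All earlier $Zp_a$ lie in $\mathbb F_{t-1}$, so these ranks add:

$$R\ge h\beta\,(T-3-15D).\tag{9}$$

Combine (8), (9) and Proposition 2. Since $hm(3+20D)+D+u\le25hmD=25um^2$,

$$K_1\ge h\max(v,d_2/v)\,T-25um^2.\tag{10}$$

This holds on almost every execution on which no coalition reconstructs the data. As $hv=u$, part (a) follows.

### Finite mutual information

**Lemma 5.** *If $L_i<\infty$, then $d_i\ge v(m-m_i-h)$ almost surely. If also $m-m_i\ge v+h$, then coalition $i$ almost surely does not reconstruct the data.*

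*Proof.* Put $d^*=v(m-m_i-h)$. The analytic map $S_i=(X^{(i)},W_T)$ has rank at most $D-d^*$. Off a null set it is locally a coordinate projection. By Fubini's theorem, almost every conditional law of $X$ given $S_i$ assigns zero mass to all manifolds of dimension below $d^*$.

Suppose $d_i<d^*$ with positive probability. Then some compact ball of positive probability lies in a regular neighborhood on which $d_i<d^*$. Let $\Gamma$ be the image of this ball under $\xi\mapsto(X,\mathcal O_i)$. The joint law of $(X,\mathcal O_i)$ gives $\Gamma$ positive mass.

For each value of $\mathcal O_i$, the corresponding slice of $\Gamma$ is covered by countably many manifolds of dimension $d_i$. So $\Gamma$ is null under the law that makes $X$ and $\mathcal O_i$ conditionally independent given $S_i$. The relative entropy between these two laws is $L_i$, which is therefore infinite.

For the second claim, note that $\ker dG$ has dimension $v(v-1)/2$ at a matrix $X$ of rank $v$. Reconstruction thus forces $d_i\le v(v-1)/2$, whereas $d^*\ge v^2$. ∎

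To prove (b), label the coalitions so that $m_2\le m/3$. By Lemma 5, almost surely no coalition reconstructs the data and $d_2/v\ge2m/3-h$. Substituting in (10) and using $K\ge K_1$ completes the proof. ∎

## Appendix D: Proof of Corollary 1

Label the coalitions so that the central node lies in $\mathcal V_1$. This coalition sees every message between coalitions. Discard the null sets needed for regularity and for Theorem 1(a), for all of the finitely many partitions. Suppose that on a remaining execution no coalition reconstructs the data.

Choose $\dot\xi\in\ker d\mathcal O_1$ with $dG(\dot\xi)\ne0$. Write $\dot\xi=\dot\xi_2+\dot\xi_3$, where $\dot\xi_i$ changes only the samples and coins of $\mathcal V_i$. By symmetry, assume $dG(\dot\xi_2)\ne0$.

Under $\dot\xi_2$, every public message and every message between coalitions has derivative zero. This follows by induction along the schedule. Such a message from $\mathcal V_2$ has the same derivative as under $\dot\xi$, which is zero. Such a message from another coalition has arguments whose derivatives are all zero.

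Hence the merged coalition $\mathcal V_1\cup\mathcal V_3$ does not reconstruct the data. Neither does $\mathcal V_2$, nor the empty coalition, which sees only $\pi$. But the partition $(\varnothing,\mathcal V_2,\mathcal V_1\cup\mathcal V_3)$ has $K_1=0<u(T-25m^2)$. This contradicts Theorem 1(a).

Some coalition therefore reconstructs the data on almost every execution. The last claim follows from Lemma 5. ∎
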